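# Learning near-optimal policies in spectral network MDPs with sample complexity independent of the network size

Claude

*Autonomous unpublished manuscript*

## Abstract

In a network Markov decision process (MDP) with local spectral features, each of $n$ agents has a transition kernel of rank $d$. The joint kernel can have rank $d^n$, and on large state spaces even the local kernels cannot be estimated in total variation. We show that a near-optimal policy can be learned despite both obstacles. Assuming known rewards and a known initial distribution, we give an online algorithm whose output is, in expectation, within $\epsilon$ of the best centralized policy.

If the features are known, the algorithm uses $\mathrm{poly}(d,L,(1-\gamma)^{-1},\epsilon^{-1})$ episodes. Here $\gamma$ is the discount factor, and $L/n$ bounds the effect of one agent's state on the optimal value functions. If each agent's features are only known to lie in a class of size $F$, then on graphs of degree $\Delta$ with $A$ actions per agent the bound grows by a factor $\mathrm{poly}((2dA)^{\Delta+1},\log F)$. On bounded-degree graphs with averaged local rewards, $L$ is bounded independently of $n$ at every coupling strength. The number of episodes then depends neither on $n$ nor on the state spaces.

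The main tool is an estimator that applies a tensor product of local least-squares estimates only to the level sets of a value function. Its exponentially large variance is then offset by concentration of measure. The guarantee is statistical, and the algorithm is not computationally efficient in general. On lattices it decomposes into blocks whose size does not depend on $n$.

## 1 Introduction

Power grids, buildings and oscillator arrays are controlled by many agents, each of which interacts directly with only a few others. Network MDPs [2] model such systems by letting the agents' next states be conditionally independent, with each one determined by a neighborhood in a graph. A learning method for this model is scalable if its cost stays bounded as agents are added and as their local state spaces grow.

The first scalable reinforcement learning (RL) methods for networks use the exponential decay of local $Q$-functions to truncate the critic to a $\kappa$-hop neighborhood [2, 3]. They are tabular and find approximate stationary points. Localized policy iteration [4] approaches the global optimum, but it needs finite spaces, entropy regularization and weak interactions.

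Ren, Zhang, Dai and Li [1] brought continuous spaces into this theory by assuming that each local kernel has a spectral factorization. Tensoring these factorizations over a neighborhood of $m$ agents gives a linear critic with $d^m$ features, for which they prove convergence to approximate stationarity. Their bound involves density ratios and the conditioning of the critic, and they leave the analysis of learned features open. Wang, Dai, Yu and Ren [5] refine the analysis for known Gaussian dynamics, again with stationarity as the target. Wang, Zhang, Huang and Liu [6] train localized neural critics. They compete with the best policy in a localized class, under gradient domination and up to an error floor.

In centralized RL, global optimality is available for each structure separately. Low-rank MDPs can be learned with known features [7] or from a feature class [8], at a cost polynomial in the rank, which here is $d^n$. Tabular factored MDPs can be learned by estimating each factor [9], while value-based methods may need exponentially many samples [10]. The closest work combining both structures is that of Ni, Song, Zhang, Jin and Wang [11] on factored low-rank Markov games. Their bound grows as $n^4$, and their method fits each kernel by maximum likelihood in a given model class. This leaves the following question.

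> *Do local spectral features alone suffice to learn a globally near-optimal policy, with a number of episodes that depends neither on the size of the network nor on the local state spaces?*

**Our contribution.** We answer yes whenever each agent has an $O(1/n)$ effect on the optimal values (Theorem 2). For fixed discount and accuracy, this condition holds on every bounded-degree graph with averaged local rewards, and on dense networks with bounded total influence (Lemma 1). The learner knows the rewards and the initial distribution, and it explores on its own. It needs no mixing, no exploratory data and no model class for the next-state measures. Known features allow arbitrary graphs and action spaces. Unknown features require bounded degree and finite action sets. A small factorization error, which does not have to shrink with $n$, is allowed.

The main step is Theorem 1. Least squares estimates each local kernel by a *signed* measure on the observed next states. With $N$ samples per agent, the product of these estimates can have variance $e^{\Omega(n/N)}$, which suggests that $N$ must grow with $n$. We apply the product only to level sets of the value function, and we clip the results. Most level sets have probability exponentially close to $0$ or $1$, and this outweighs the variance. What remains is a failure probability exponentially small in $n$. That is enough for a union bound over all joint actions and all joint choices of features.

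On lattices, a blockwise version returns localized policies (Corollary 2). Section 5 shows that the dependence on $L$, and the exponential dependence on $\Delta$ for unknown features, are necessary. Our exponents in $1/\epsilon$ are large, and are worse than the $\epsilon^{-2}$ of [11].

Several ingredients are borrowed. Viewing regression as a weighted sum of next states is standard [12]. Comparing two candidates through their combination follows Goldenshluger and Lepski [13] and Xie and Jiang [14]. We also use optimism at the initial state [15], the coverability argument of [16], the elliptical potential [17], medians of independent estimates, and block decomposition in the spirit of [22].

**Notations.** For a signed measure $\nu$ we write $\nu g=\int g\,d\nu$, and $\|\nu\|_1$ is the mass of $|\nu|$. We write $\mathrm{TV}(\nu,\nu')=\frac12\|\nu-\nu'\|_1$ and $[v]_0^1=\min\{1,\max\{0,v\}\}$. The Hamming distance between joint states is $\mathrm{dist}$. The symbol $\tilde O$ hides powers of the logarithm of its argument, and never hides $n$.

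## 2 Problem Setup and Preliminaries

**Network MDP.** Agent $k\in[n]$ has a state space $\mathcal S_k$ and an action space $\mathcal A_k$. Write $x=(s,a)\in\mathcal X$ for a joint state-action pair. The transition kernel is
$$P(\cdot\mid x)=\bigotimes_{k=1}^nP_k(\cdot\mid x),$$
and $PV(x)$ denotes the expectation of $V$ under it. The reward $r:\mathcal X\to[0,1]$ and the initial distribution $\mu_0$ are known. The objective is
$$J(\pi)=\mathbb E_\pi\sum_{h\ge0}\gamma^hr(x(h)).$$
Its supremum $J^*$ is taken over all policies, including centralized and history-dependent ones.

Fix $\epsilon\in(0,1)$ and set
$$B=\frac1{1-\gamma},\qquad H=\left\lceil\frac{\log(4B/\epsilon)}{\log(1/\gamma)}\right\rceil .$$
In an *episode*, the learner starts from $\mu_0$, chooses at most $H$ joint actions and observes the joint states. As is customary, we take suprema and selections to be measurable. This is automatic on countable spaces, and no bound depends on the size of the state spaces.

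Given a graph of maximum degree $\Delta$, let $N_k^\kappa$ be the ball of radius $\kappa$ around $k$, and let $N_k=N_k^1$. The MDP is *local* if each $P_k$ depends only on $x_{N_k}$ and $r=\frac1n\sum_kr_k(x_{N_k})$ with $r_k\in[0,1]$.

**Property 1 (Local spectral features).** The learner is given classes $\Phi_k$, each containing at most $F$ bounded maps $\mathcal X\to\mathbb R^d$. For each $k$ there are $\phi_k^*\in\Phi_k$ and a vector $\mu_k$ of $d$ finite signed measures such that
$$\sup_x\big\|P_k(\cdot\mid x)-\langle\phi_k^*(x),\mu_k\rangle\big\|_1\le\xi .$$

The case $F=1$, $\xi=0$ is the local factorization of [1]. Nothing is known about $\mu_k$. Already for $d=1$, the kernel $P_k$ is an arbitrary distribution, so it cannot be learned in total variation at a rate independent of $\mathcal S_k$.

We consider two settings.

- **(K) Known features.** Here $F=1$. The kernels and features may depend on all of $x$, and the action spaces are arbitrary.
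- **(U) Unknown features.** The MDP is local, each $\phi\in\Phi_k$ depends only on $x_{N_k}$, and $|\mathcal A_k|\le A$.

**Example 1 (Coupled oscillators).** Let $s_k'$ be obtained by passing $f_k(x)+\mathcal N(0,\sigma^2)$, taken modulo $2\pi$, through an unknown Markov kernel. Kuramoto dynamics are the case in which that kernel is the identity. Truncating the Fourier series of the wrapped Gaussian gives Property 1, with features $\cos(mf_k)$ and $\sin(mf_k)$ for $0\le m\le m_0$, and with $\xi\le2\sum_{m>m_0}e^{-m^2\sigma^2/2}$. A known drift falls under (K). A local model with finitely many candidate drifts and actions falls under (U).

**Sensitivity of the optimal values.** Let $V_H^*=0$ and $V_h^*(s)=\sup_a[r+\gamma PV_{h+1}^*](s,a)$. Call a function of the joint state *$L$-regular* if changing one coordinate changes it by at most $L/n$. The learner is given a number $L\ge1$ such that every $V_h^*$ is $L$-regular. We call $L$ the *sensitivity*.

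The choice $L=nB$ is always valid. The next lemma gives choices that are free of $n$. Its proof is in Appendix A.2.

**Lemma 1.**

(a) For a local MDP, one may take $L=\sum_{h<H}\gamma^h\max_k|N_k^{h+1}|$.

(b) Suppose that changing $s_l$ changes $r$ by at most $\ell/n$, where $\ell\ge1$, and changes $P_k$ by at most $C_{kl}$ in total variation. If $\sum_kC_{kl}\le\chi$ for all $l$, one may take $L=\ell\sum_{h<H}(\gamma\chi)^h$.

Part (a) gives $L=O(B^{D+1})$ on a lattice of fixed dimension $D$. On any graph of degree $\Delta$, it gives
$$L\le B(\Delta+1)^H\le(\Delta+1)B\,(4B/\epsilon)^{\log(\Delta+1)/\log(1/\gamma)}.\tag{1}$$
Part (b) covers all-to-all coupling. If, in Example 1, $s_l$ moves every other agent's drift by at most $b/n$, then $\chi\le1+b/\sigma$. Neither part requires weak interactions or a localized optimal policy.

## 3 Spectral estimation of Bellman backups

Our aim in this section is to estimate $PV(x)$, for one regular function $V$ and all $x$ at once.

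Fix $\alpha\in(0,1]$ and put $\eta=(\alpha/512)^2$. The data consist of $K$ groups of $N$ transitions $(x^{j\tau},y^{j\tau})$, with $j\in[K]$ and $\tau\in[N]$. The design points $x^{j\tau}$ are fixed, and the next states $y^{j\tau}\sim P(\cdot\mid x^{j\tau})$ are independent. Each agent has a bounded feature map $\psi_k:\mathcal X\to\mathbb R^{2d}$.

**Rounding.** Let $\|\cdot\|_{\psi_k}$ be the norm on the span of $\psi_k(\mathcal X)$ whose unit ball is the closed symmetric convex hull of $\psi_k(\mathcal X)$. Fix a maximal $\eta^2$-separated subset of $\psi_k(\mathcal X)$, with one preimage for each element. By the volume bound, this subset has at most $(3/\eta^2)^{2d}$ elements. Round $x$ to one of these preimages $\bar x_k$, chosen as a function of $\psi_k(x)$, so that $\|\psi_k(x)-\psi_k(\bar x_k)\|_{\psi_k}\le\eta^2$.

**Local estimates.** Say that group $j$ *covers* agent $k$ at $x$ if some $c\in\mathbb R^N$ satisfies
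$$\|c\|_2\le\eta,\qquad\Big\|\psi_k(\bar x_k)-\sum_\tau c_\tau\psi_k(x^{j\tau})\Big\|_{\psi_k}\le2\eta^2 .\tag{2}$$
Take the shortest such $c$, or $c=0$ if there is none. With a fixed state $s_k^\circ$, define the signed measure
$$\hat P_k^j(x)=\sum_\tau c_\tau\delta_{y_k^{j\tau}}+\Big(1-\sum_\tau c_\tau\Big)\delta_{s_k^\circ},\tag{3}$$
which has total mass one. Let $u(x)$ be the fraction of pairs $(j,k)$ for which group $j$ does not cover agent $k$ at $x$.

**The network estimate.** Put $\hat P^j(x)=\bigotimes_k\hat P_k^j(x)$. For $V:\mathcal S\to[0,B]$, define
$$\hat EV(x)=\operatorname*{median}_{j\in[K]}\ \int_0^B\Big[\hat P^j(x)\big(\{V>z\}\big)\Big]_0^1\,dz,\qquad w(x)=L\big(2\alpha+4u(x)\big).\tag{4}$$

**Theorem 1 (Backup estimation).** Suppose Property 1 holds with $\xi\le\eta^2/(2\sqrt N)$, and each $\psi_k$ contains $\phi_k^*$ as a block of coordinates. Let $V:\mathcal S\to[0,B]$ be a fixed $L$-regular function. Then, with probability at least
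$$1-\exp\!\Big(n\Big[2d\log\frac3{\eta^2}-\frac{K\alpha^2}{128}\Big]\Big),$$
we have $|\hat EV(x)-PV(x)|\le w(x)$ for every $x$.

On the same event, the bound also holds with $P(\cdot\mid x)$ replaced by any product probability measure that differs from it only at agents covered by no group.

Thus $K=\tilde O(d/\alpha^2)$ groups suffice for every $n$.

**Remark 1.** Without clipping, the integral in (4) is the linear estimate $\hat P^j(x)V$, which can have exponentially large variance. On $\{\pm1\}$, write $\delta_1=2P^1-P^2$, where $P^1(1)=3/4$ and $P^2$ is uniform. With $N/2$ samples from each, the linear estimate of the mean has expectation $1$ and variance $8/N$. For the $1$-regular function $V(y)=(1+\prod_ky_k)/(2n)$, the product estimate therefore has variance $((1+8/N)^n-1)/(4n^2)$.

Theorem 1 rests on three lemmas, which are proved in Appendix A.3. The error of (3) may lie where the true kernel has no mass. The first lemma therefore measures it against a slightly smoothed kernel, which appears only in the analysis.

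**Lemma 2 (One agent).** Let $y^\tau\sim P^\tau$ be independent, and let $\hat P$ have the form (3). Let $P$ be a probability measure and put $e=\mathbb E\hat P-P$. Suppose $\|c\|_2^2+\|e\|_1\le\omega^2$ for some $\omega\in(0,1]$. Then there is a probability measure $R$ with $\mathrm{TV}(R,P)\le\omega$ such that, for all bounded $g$,
$$\mathbb E(\hat Pg-Rg)^2\le10\,\omega\operatorname{Var}_R(g).$$

**Lemma 3 (Tensorization).** Let $R_1,\dots,R_n$ be probability measures, and let $\hat P_1,\dots,\hat P_n$ be independent random signed measures of the form (3). Suppose that $\mathbb E(\hat P_kg-R_kg)^2\le\theta^2\operatorname{Var}_{R_k}(g)$ for all $k$ and all bounded $g$. Then $\hat P=\bigotimes_k\hat P_k$ and $R=\bigotimes_kR_k$ satisfy, for all bounded $G$,
$$\mathbb E(\hat PG-RG)^2\le\big((1+\theta^2)^n-1\big)\operatorname{Var}_R(G).$$

**Lemma 4 (Clipping).** In the setting of Lemma 3, let $\theta\le\alpha/64$, and let $V:\mathcal S\to[0,B]$ be $L$-regular. Then
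$$\Pr\left(\Big|\int_0^B\big[\hat P(V>z)\big]_0^1\,dz-RV\Big|>L\alpha\right)\le\frac1{16}e^{-n\alpha^2/32}.$$

## 4 Algorithms

Each round of the algorithm has three steps: **data collection**, **optimistic evaluation** and **policy update**.

Let $\Phi=\prod_k\Phi_k$. For $\phi,\phi'\in\Phi$, write $\hat E_h^{\phi,\phi'}$, $u_h^{\phi,\phi'}$ and $w_h^{\phi,\phi'}$ for the objects of Section 3, built from the current round's step-$h$ data with $\psi_k=(\phi_k,\phi_k')$. Theorem 1 applies to such a pair as soon as *either* member equals $\phi^*$.

Set $\alpha=\epsilon/(40LB)$. The number of rounds $T$ and an auxiliary factor $\Gamma$ depend on the setting.

- In (K), $T$ is the least positive integer with $d\log_2(1+4dT/\eta^4)\le\alpha T$, and $\Gamma=T$.
- In (U), $T=\lceil2(2d)^{\Delta+1}/\alpha\rceil$ and $\Gamma=A^{\Delta+1}$.

The sample sizes are
$$K=\left\lceil\frac{128}{\alpha^2}\Big(2d\log\frac3{\eta^2}+\log\frac{2HF}\alpha\Big)\right\rceil,\qquad N=MN_0,$$
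where
$$N_0=\left\lceil\frac{16\,dT\Gamma}{\eta^2\alpha}\right\rceil,\qquad M=\left\lceil\log_2\frac{2FT\Gamma}\alpha\right\rceil .$$

**Algorithm 1: Optimistic control with clipped spectral backups.**

Let $\pi^0$ be arbitrary. For $t=1,\dots,T$, perform the following steps.

1. **Data collection.** For each $h<H$, collect $K$ groups of $N$ transitions, each from a separate episode. In each episode, draw $i$ uniformly from $\{0,\dots,t-1\}$ and follow $\pi^i$ until step $h$. At step $h$, play $\pi^i$ in (K), or a uniformly random joint action in (U). Record $(x(h),s(h+1))$.

2. **Optimistic evaluation.** For each $\phi\in\Phi$, set $V_H^\phi=0$. For $h=H-1,\dots,0$, compute
$$Q_h^\phi(x)=r(x)+\gamma\min\Big\{B,\ \min_{\phi'\in\Phi}\big[\hat E_h^{\phi,\phi'}V_{h+1}^\phi(x)+w_h^{\phi,\phi'}(x)\big]\Big\},\tag{5}$$
$$V_h^\phi(s)=\inf_{\bar s}\Big\{\sup_aQ_h^\phi(\bar s,a)+\frac Ln\,\mathrm{dist}(s,\bar s)\Big\}.\tag{6}$$

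3. **Policy update.** Let $\phi^t$ maximize $\mu_0V_0^\phi$. At each step $h<H$, the policy $\pi^t$ plays an action that maximizes $Q_h^{\phi^t}(s,\cdot)$ to within $L\alpha$. From step $H$ on, it acts arbitrarily.

Output $\hat\pi=\pi^t$ for a uniformly random $t\in[T]$.

The minimum over $\phi'$ in (5) serves two purposes. For the true candidate, every term is an upper confidence bound, so the minimum is optimistic. For any other candidate, the term $\phi'=\phi^*$ limits how far the estimate can exceed the truth. Equation (6) takes the largest $L$-regular function below $\sup_aQ_h^\phi$, so that Theorem 1 applies at the next backup.

### 4.1 Policy evaluation error

Let $J_H$ denote the return of the first $H$ steps. The next two lemmas assume the hypotheses of Theorem 2 below. They are proved in Appendices A.4 and A.5.

**Lemma 5 (Error of one round).** In each round $t$, with probability at least $1-\alpha$,
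$$\mu_0V_0^*-J_H(\pi^t)\le\sum_{h<H}\gamma^hL\Big(5\alpha+8\,\mathbb E_{\pi^t}\,u_h^{\phi^t,\phi^*}(x(h))\Big).$$

**Lemma 6 (Exploration).** For each $h<H$,
$$\frac1T\sum_{t=1}^T\mathbb E\Big[\mathbb E_{\pi^t}\,u_h^{\phi^t,\phi^*}(x(h))\Big]\le3\alpha .$$

### 4.2 Policy optimization error and main result

**Theorem 2.** Consider a network MDP with known reward, known initial distribution and sensitivity $L$, in setting (K) or (U). Suppose Property 1 holds with $\xi\le\eta^2/(2\sqrt N)$. Then Algorithm 1 satisfies
$$\mathbb E[J^*-J(\hat\pi)]\le\epsilon .$$
The number of episodes is $THKN$, which is
$$\tilde O\Big(d^5B\,(LB/\epsilon)^{10}\Big)\quad\text{in (K)},$$
$$\tilde O\Big((4d^2A)^{\Delta+1}(d+\log F)^3B\,(LB/\epsilon)^9\Big)\quad\text{in (U)}.$$

The proof is in Appendix A.6. The tolerance on $\xi$ is inverse polynomial in the same quantities as the episode count. Combining Theorem 2 with (1) gives the answer to our question.

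**Corollary 1.** Fix $\gamma$ and $\Delta$. For local MDPs satisfying the hypotheses of Theorem 2, with $L$ from Lemma 1(a), the number of episodes is $\mathrm{poly}(d,1/\epsilon)$ in (K) and $\mathrm{poly}(d,A,\log F,1/\epsilon)$ in (U). These bounds are uniform over $n$, the graph, the state spaces and the coupling strength.

Algorithm 1 is centralized and is not computationally efficient. Polynomial time cannot be expected on general graphs. With a single state and a known model, maximizing an average of local rewards already includes Max-Cut on cubic graphs, which is APX-hard [21].

Graphs that can be cut into small pieces allow a decentralized version. Partition the agents into blocks. Call $k$ a *boundary agent* if $N_k$ is not contained in its block, and let $\beta$ be the fraction of boundary agents.

In the *blockwise algorithm*, all blocks share the same episodes, but each block $I$ performs Steps 2 and 3 by itself. It uses functions of $x_I$, replaces $n$ by $|I|$, and declares its boundary agents uncovered everywhere. Its reward $r_I$ is the sum of the $r_k$ of its non-boundary agents, divided by $|I|$. The policy $\pi^t$ is the product of the block policies.

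**Corollary 2.** Under the hypotheses of Theorem 2, suppose that the MDP and the features are local, and that $L$ is taken from Lemma 1(a). With the same number of episodes, the blockwise algorithm satisfies
$$\mathbb E[J^*-J(\hat\pi)]\le\epsilon+10\beta LB .$$

The proof is in Appendix A.7. On a $D$-dimensional box or torus, blocks of side $O(DLB/\epsilon)$ make the gap at most $2\epsilon$. Each block then plans and acts using only its own variables, and its size does not depend on $n$.

## 5 Lower bounds

The sensitivity, and the exponential dependence on the degree in (U), cannot be removed from Theorem 2. The proof is in Appendix A.8.

**Proposition 1.**

(a) Let $L$ be a positive integer dividing $n$. There is a family of instances in (K), with $d=2$, $\xi=0$ and sensitivity $L$, such that every learner using at most $L/4$ transitions has expected gap at least $\gamma/5$ on some member.

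(b) Let $\Delta\ge1$, $A\ge2$, $d=2^b$ with $b\ge1$, and $\gamma=1-1/(b+2)$. There is a family of instances in (U), with $n=\Delta+1$, $\xi=0$ and $F=d^\Delta A^{\Delta+1}$, such that every learner with expected gap at most $1/2$ on all members needs at least $d^\Delta A^{\Delta+1}/5-b-2$ transitions.

In part (b), $\log F=O(\Delta\log(dA))$ and $L\le(\Delta+1)(b+2)$. The exponents of $d$ and $A$ in Theorem 2 therefore have the right order in $\Delta$.

## 6 Conclusion

For networks with bounded sensitivity and known rewards, local spectral features suffice to learn a globally near-optimal policy from a number of episodes that is independent of the network size and the state spaces. On bounded-degree graphs with finite action sets, this remains true when the features must be learned. The tensor product that makes linear critics large does not have to be paid for in samples. We do not know the optimal exponent of $L/\epsilon$, and in particular whether $\epsilon^{-2}$ is attainable uniformly in $n$ for fixed $L$.

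## Appendix

### A.1 Standard facts

Let $R=\bigotimes_kR_k$ and $R'=\bigotimes_kR_k'$ be product probability measures, and let $V$ be $L$-regular.

**(F1) Coupling.** Coupling the coordinates separately gives $|RV-R'V|\le\frac Ln\sum_k\mathrm{TV}(R_k,R_k')$.

**(F2) Bounded differences [19].** For $v\ge0$, both $R(V\ge RV+v)$ and $R(V\le RV-v)$ are at most $e^{-2nv^2/L^2}$.

**(F3) Orthogonal decomposition [20].** Every bounded $G$ can be written pointwise as $\sum_{I\subseteq[n]}G_I$, where $G_I$ depends only on the coordinates in $I$ and has $R_k$-mean zero in each $k\in I$. Moreover, $G_\emptyset=RG$ and $\sum_{I\ne\emptyset}RG_I^2=\operatorname{Var}_R(G)$.

**(F4) Barycentric spanners [18].** Every bounded subset of $\mathbb R^d$ contains a basis of its span in which all its elements have coordinates in $[-2,2]$. This follows from Cramer's rule, applied to a basis whose absolute determinant is at least half the supremum.

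### A.2 Proof of Lemma 1

(a) For a set $I$ of agents, let $N_I^\kappa=\bigcup_{k\in I}N_k^\kappa$. We show by backward induction that if $s$ and $\bar s$ agree outside $I$, then
$$|V_h^*(s)-V_h^*(\bar s)|\le\frac1n\sum_{m<H-h}\gamma^m|N_I^{m+1}|.$$
Play the same action from both states. The rewards differ by at most $|N_I^1|/n$, and the next states can be coupled to agree outside $N_I^1$. Apply the induction hypothesis to $N_I^1$, and take the supremum over actions. The case $|I|=1$ is the claim.

(b) If $V_{h+1}^*$ is $L'$-regular, then by (F1), changing $s_l$ changes $PV_{h+1}^*$ by at most $\chi L'/n$. Hence $V_h^*$ is $(\ell+\gamma\chi L')$-regular. Iterate from $V_H^*=0$. ∎

### A.3 Analysis of the estimator

**Proof of Lemma 2.** The positive measure $\nu=\sum_\tau c_\tau^2P^\tau+|e|$ has mass at most $\omega^2$. Define
$$R=\frac{P+\nu/\omega}{1+\|\nu\|_1/\omega}.$$
Then $\mathrm{TV}(R,P)\le\|\nu\|_1/\omega\le\omega$, and $\nu\le\omega(1+\omega)R\le2\omega R$.

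Since $\hat P$ and $R$ both have mass one, we may assume $Rg=0$. This means $Pg=-\nu g/\omega$. By Cauchy–Schwarz,
$$|\mathbb E\hat Pg|=|Pg+eg|\le(1+1/\omega)\,\nu|g|\le(1+\omega)\sqrt{\nu g^2}\le2\sqrt{\nu g^2}.$$
By independence, $\operatorname{Var}(\hat Pg)\le\sum_\tau c_\tau^2P^\tau g^2\le\nu g^2$. Therefore
$$\mathbb E(\hat Pg)^2\le5\,\nu g^2\le10\,\omega\,Rg^2 .\qquad∎$$

**Proof of Lemma 3.** Put $Z_k=\hat P_k-R_k$ and $Z_I=\bigotimes_{k\in I}Z_k$. Each $\hat P_k$ has mass one, and $R_k$ annihilates $G_I$ when $k\in I$. Hence $\hat PG_I=Z_IG_I$ for $I\neq\emptyset$, and
$$\hat PG-RG=\sum_{I\ne\emptyset}Z_IG_I .$$

Fix $k\in I$ and condition on the other $Z_l$. Applying the hypothesis to the function $y_k\mapsto Z_{I\setminus k}G_I(y_k,\cdot)$ and then using Fubini's theorem gives
$$\mathbb E(Z_IG_I)^2\le\theta^2\int\mathbb E\big(Z_{I\setminus k}G_I(y_k,\cdot)\big)^2\,R_k(dy_k).$$
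Repeating this for each element of $I$ gives $\mathbb E(Z_IG_I)^2\le\theta^{2|I|}RG_I^2$. By Minkowski's inequality, Cauchy–Schwarz and (F3),
$$\big(\mathbb E(\hat PG-RG)^2\big)^{1/2}\le\sum_{I\ne\emptyset}\theta^{|I|}(RG_I^2)^{1/2}\le\Big(\sum_{I\ne\emptyset}\theta^{2|I|}\Big)^{1/2}\operatorname{Var}_R(G)^{1/2}.$$
The last sum equals $(1+\theta^2)^n-1$. ∎

**Proof of Lemma 4.** Let $m=RV=\int_0^BR(V>z)\,dz$, and put
$$Y_z=\Big|\big[\hat P(V>z)\big]_0^1-R(V>z)\Big|.$$
The error is at most $\int_0^BY_z\,dz$. Since $Y_z\le1$, the levels with $|z-m|\le L\alpha/4$ contribute at most $L\alpha/2$.

For the other levels, (F2) gives $\operatorname{Var}_R(\mathbf 1\{V>z\})\le e^{-2n(z-m)^2/L^2}$. Clipping does not increase the distance to a point of $[0,1]$. Also $(1+\theta^2)^n-1\le n\theta^2e^{n\theta^2}$. Lemma 3 therefore yields
$$\mathbb EY_z\le\sqrt n\,\theta\,e^{n\theta^2/2}\,e^{-n(z-m)^2/L^2}.$$
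For $v_0\ge0$,
$$\int_{|v|>v_0}e^{-nv^2/L^2}dv\le L\sqrt{\pi/n}\;e^{-nv_0^2/L^2}.$$
Taking $v_0=L\alpha/4$, we obtain
$$\mathbb E\int_{z\in[0,B]:\,|z-m|>L\alpha/4}Y_z\,dz\le\sqrt\pi\,L\theta\,\exp\Big(\frac{n\theta^2}2-\frac{n\alpha^2}{16}\Big).$$
By Markov's inequality, this integral exceeds $L\alpha/2$ with probability at most
$$\frac{2\sqrt\pi\,\theta}\alpha\,e^{-n\alpha^2/32}\le\frac1{16}e^{-n\alpha^2/32}.\qquad∎$$

**Proof of Theorem 1.** For $v$ in the span of $\psi_k(\mathcal X)$, let $v^*$ be its block of coordinates corresponding to $\phi_k^*$. Since $\|\langle\phi_k^*(x),\mu_k\rangle\|_1\le1+\xi\le2$ for all $x$, convexity gives
$$\|\langle v^*,\mu_k\rangle\|_1\le2\|v\|_{\psi_k}.\tag{7}$$

*One tuple and one group.* Fix a tuple $(\bar x_1,\dots,\bar x_n)$ of rounded points and a group $j$. For a covered agent $k$, put
$$e_0=\sum_\tau c_\tau P_k(\cdot\mid x^{j\tau})-P_k(\cdot\mid\bar x_k).$$
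By (2), (7) and $\|c\|_1\le\sqrt N$,
$$\|e_0\|_1\le4\eta^2+\xi(1+\sqrt N)\le5\eta^2 .$$
The total signed mass of $e_0$ is $\sum_\tau c_\tau-1$. The atom at $s_k^\circ$ in (3) therefore adds at most another $5\eta^2$ to the bias, and $\|c\|_2^2+\|e\|_1\le11\eta^2$.

Lemma 2 with $\omega=4\eta$ now gives a measure $R_k^j$ within $4\eta$ of $P_k(\cdot\mid\bar x_k)$ in total variation. It satisfies the hypothesis of Lemma 3 with $\theta^2=40\eta\le(\alpha/64)^2$. For an uncovered agent, take $R_k^j=\hat P_k^j=\delta_{s_k^\circ}$, which satisfies that hypothesis trivially. Put $R^j=\bigotimes_kR_k^j$.

Given the design, the $\hat P_k^j$ are independent over both $k$ and $j$. Say that group $j$ *fails* if its integral in (4) differs from $R^jV$ by more than $L\alpha$. By Lemma 4, this has probability at most $p=\frac1{16}e^{-n\alpha^2/32}$.

*All tuples.* At least $K/4$ groups fail with probability at most
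$$2^Kp^{K/4}=e^{-Kn\alpha^2/128}.$$
There are at most $(3/\eta^2)^{2dn}$ tuples. With the stated probability, fewer than $K/4$ groups fail for every tuple.

*All points.* Fix any $x$. By (7),
$$\mathrm{TV}\big(P_k(\cdot\mid x),P_k(\cdot\mid\bar x_k)\big)\le\eta^2+\xi\le2\eta^2 .$$
Hence $\mathrm{TV}(R_k^j,P_k(\cdot\mid x))\le4\eta+2\eta^2\le\alpha$ whenever group $j$ covers agent $k$. Let $u^j(x)$ be the fraction of agents that group $j$ does not cover. By (F1),
$$|R^jV-PV(x)|\le L\big(\alpha+u^j(x)\big).$$
The $u^j(x)$ have average $u(x)$, so fewer than $K/4$ of them exceed $4u(x)$. More than half of the groups thus give values within $w(x)$ of $PV(x)$, and so does the median.

This last step used nothing about the kernels of uncovered agents, which proves the second assertion. ∎

### A.4 Proof of Lemma 5

By (5) and (6), every $V_h^\phi$ is $L$-regular with values in $[0,B]$.

Fix $h$. Condition on the earlier rounds, on the current round's data for steps after $h$, and on the design points for step $h$. All the functions $V_{h+1}^\phi$ are then fixed. The step-$h$ next states are still independent with the correct laws, because different steps use different episodes.

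At most $2F^n$ pairs $(\phi,\phi')$ have a member equal to $\phi^*$. Apply Theorem 1 to each such pair with $V=V_{h+1}^\phi$, and take a union bound over these pairs and over $h$. By the choice of $K$, the total failure probability is at most
$$2HF^n\exp\Big(-n\log\frac{2HF}\alpha\Big)\le\alpha .$$
Outside the failure event, for all these pairs and all $h$ and $x$,
$$\big|\hat E_h^{\phi,\phi'}V_{h+1}^\phi(x)-PV_{h+1}^\phi(x)\big|\le w_h^{\phi,\phi'}(x).\tag{8}$$

*Optimism.* Suppose $V_{h+1}^{\phi^*}\ge V_{h+1}^*$. For $\phi=\phi^*$, inequality (8) applies to every $\phi'$ in (5), so $Q_h^{\phi^*}\ge r+\gamma PV_{h+1}^*$. Hence $\sup_aQ_h^{\phi^*}\ge V_h^*$. Since $V_h^*$ is $L$-regular, (6) gives $V_h^{\phi^*}\ge V_h^*$. By induction and the choice of $\phi^t$,
$$\mu_0V_0^{\phi^t}\ge\mu_0V_0^{\phi^*}\ge\mu_0V_0^* .$$

*Overestimation.* Let $\phi=\phi^t$ and $x=(s,\pi_h^t(s))$. Take $\bar s=s$ in (6) and $\phi'=\phi^*$ in (5). By (8),
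$$V_h^\phi(s)\le Q_h^\phi(x)+L\alpha\le r(x)+\gamma PV_{h+1}^\phi(x)+L\big(5\alpha+8u_h^{\phi,\phi^*}(x)\big).$$
Multiply by $\gamma^h$, take expectations along $\pi^t$, and sum over $h$. This bounds $\mu_0V_0^{\phi^t}-J_H(\pi^t)$ by the right side of the lemma. ∎

### A.5 Exploration

We first show that a sample represents most points of its own distribution with small coefficients.

**Lemma 7.** Let $x^1,\dots,x^N$ be i.i.d. from $q$, where $N=MN_0$. Let $\psi:\mathcal X\to\mathbb R^{2d}$ and $\zeta\in(0,1]$. Let $W$ be the set of $x$ for which $\psi(x)$ cannot be written as $\sum_\tau c_\tau\psi(x^\tau)$ with $\|c\|_2\le\zeta$. Then
$$\Pr\Big(q(W)>\frac{8d}{\zeta^2N_0}\Big)\le2^{-M}.$$

*Proof.* Take $N_0+1$ i.i.d. points with feature vectors $v_\tau$. The matrix
$$\Pi_{\sigma\tau}=v_\sigma^\top\Big(\sum_\rho v_\rho v_\rho^\top\Big)^{+}v_\tau$$
is an orthogonal projection of rank at most $2d$, and $v_\tau=\sum_\sigma\Pi_{\tau\sigma}v_\sigma$. Write $\ell_\tau=\Pi_{\tau\tau}$. Then
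$$(1-\ell_\tau)v_\tau=\sum_{\sigma\ne\tau}\Pi_{\tau\sigma}v_\sigma,\qquad\sum_{\sigma\ne\tau}\Pi_{\tau\sigma}^2=\ell_\tau(1-\ell_\tau).$$
If $\ell_\tau\le\zeta^2/2$, then $v_\tau$ is a combination of the other vectors with squared coefficient norm $\ell_\tau/(1-\ell_\tau)\le\zeta^2$. Since $\sum_\tau\ell_\tau\le2d$, at most $4d/\zeta^2$ indices have a larger $\ell_\tau$.

By exchangeability, the analogue of $W$ for a batch of $N_0$ points has expected $q$-measure at most $4d/(\zeta^2N_0)$. By Markov's inequality, its measure is at most twice this with probability at least $1/2$. The full sample consists of $M$ independent batches, and $W$ is contained in the corresponding set of each batch. ∎

**Proof of Lemma 6.** Fix a step $h$, an agent $k$ and a group $j$. Let $b_t$ be the probability, under $\pi^t$, that group $j$ of round $t$ does not cover agent $k$ at $x(h)$, for the features $(\phi_k^t,\phi_k^*)$. We show that $\mathbb E\sum_tb_t\le3\alpha T$. Averaging over $j$ and $k$ then proves the lemma.

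Given the earlier rounds, the design points of this group are i.i.d. from some law $q_t$. Let $W_t^\phi$ be the set of Lemma 7 for $\psi=(\phi,\phi_k^*)$, with $\zeta=\eta/\sqrt T$ in (K) and $\zeta=\eta$ in (U). A union bound over $\phi\in\Phi_k$ gives
$$\mathbb E\max_{\phi\in\Phi_k}q_t(W_t^\phi)\le\frac{8d}{\zeta^2N_0}+F2^{-M}\le\begin{cases}\alpha/T&\text{in (K)},\\ \alpha/(T\Gamma)&\text{in (U)}.\end{cases}\tag{9}$$

*Setting (K).* There is a single map $\psi$ and a single set $W_t$. After the algorithm has finished, draw independent points $\tilde x_t$ from the law of $x(h)$ under $\pi^t$, for $t\in[T]$. Write $v_t=\psi(\tilde x_t)$ in a basis given by (F4). This basis has at most $d$ elements, all coordinates lie in $[-2,2]$, and $\|v\|_\psi\le\sqrt d\,\|v\|_2$.

Put $\lambda=\eta^4/d$ and $\Lambda_t=\lambda I+\sum_{1\le i<t}v_iv_i^\top$. Call $t$ *exceptional* if $v_t^\top\Lambda_t^{-1}v_t>1$. An exceptional index more than doubles the determinant, while the trace bound gives
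$$\frac{\det\Lambda_{T+1}}{\det\Lambda_1}\le(1+4T/\lambda)^d .$$
By the choice of $T$, at most $\alpha T$ indices are exceptional.

For any other $t$, write
$$v_t=\sum_{1\le i<t}a_iv_i+\lambda\Lambda_t^{-1}v_t,\qquad a_i=v_i^\top\Lambda_t^{-1}v_t .$$
Here $\|a\|_2\le1$, so $\|a\|_1\le\sqrt T$. Also $\|\lambda\Lambda_t^{-1}v_t\|_\psi\le\sqrt{d\lambda}=\eta^2$.

Suppose in addition that none of $\tilde x_1,\dots,\tilde x_{t-1}$ lies in $W_t$. Substituting their representations expresses $v_t$ through the design points, with coefficient norm at most $\eta$ and residual at most $\eta^2$. Rounding adds at most $\eta^2$ to the residual, so (2) holds at $\tilde x_t$.

Since $q_t$ is the uniform mixture over $\pi^0,\dots,\pi^{t-1}$, the conditional probability that some earlier $\tilde x_i$ lies in $W_t$ is at most $t\,q_t(W_t)$. By (9),
$$\mathbb E\sum_tb_t\le\alpha T+\sum_tt\,\mathbb Eq_t(W_t)\le2\alpha T .$$

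*Setting (U).* Let $p_t$ be the law of $s_{N_k}(h)$ under $\pi^t$. Let $U_t$ be the set of local states at which some local action leaves agent $k$ uncovered in round $t$. Then $b_t\le p_t(U_t)$.

Every uncovered point lies in $W_t^{\phi_k^t}$, and data collection plays each local action with probability at least $1/\Gamma$. By (9),
$$\mathbb E\sum_{i<t}p_i(U_t)\le t\,\Gamma\,\mathbb E\max_\phi q_t(W_t^\phi)\le\alpha .\tag{10}$$

Next we find a measure $\nu$, of mass at most $C=(2d)^{\Delta+1}$, such that every $p_t$ dominates a measure $p_t'\le\nu$ of mass at least $1-\alpha$. For $h=0$, take the marginal of $\mu_0$.

For $h\ge1$ and $l\in N_k$, use (F4) to choose at most $d$ points $x_i$ whose features form a spanner of $\phi_l^*(\mathcal X)$. Put $\nu_l=2\sum_iP_l(\cdot\mid x_i)$. By Property 1, each $P_l(\cdot\mid x)$ is within $(2d+1)\xi$, in the norm $\|\cdot\|_1$, of a combination of the $P_l(\cdot\mid x_i)$ with coefficients in $[-2,2]$. So the minimum $P_l(\cdot\mid x)\wedge\nu_l$ has mass at least $1-(2d+1)\xi$.

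The product of these minima over $l\in N_k$ is dominated both by $\bigotimes_lP_l(\cdot\mid x)$ and by $\nu=\bigotimes_l\nu_l$. Its mass is at least $1-(\Delta+1)(2d+1)\xi$. This is at least $1-\alpha$, because $\xi\le1/(2\sqrt N)$ and $N\ge64d^22^\Delta/\alpha^2$. Averaging over $x=x(h-1)$ gives $p_t'$.

Finally, let $g_t=dp_t'/d\nu\in[0,1]$ and $S_t=\sum_{1\le i<t}g_i$. Pointwise,
$$g_t\le g_t\mathbf 1\{S_t<1\}+S_t,\qquad\sum_tg_t\mathbf 1\{S_t<1\}\le2 .$$
Integrating the first inequality over $U_t$ and summing over $t$ gives
$$\sum_tp_t(U_t)\le\alpha T+2C+\sum_t\sum_{1\le i<t}p_i(U_t).$$
By (10) and $2C\le\alpha T$, the right side has expectation at most $3\alpha T$. ∎

### A.6 Proof of Theorem 2

Rewards lie in $[0,1]$ and $\gamma^HB\le\epsilon/4$. Hence $J^*\le\mu_0V_0^*+\epsilon/4$ and $J(\pi)\ge J_H(\pi)$. In a round where the bound of Lemma 5 fails, the gap is at most $B$. Lemmas 5 and 6 therefore give
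$$\mathbb E[J^*-J(\hat\pi)]\le\frac\epsilon4+\alpha B+LB(5\alpha+24\alpha)\le\frac\epsilon4+30LB\alpha=\epsilon .$$

For the episode count, note that $H=O(B\log(4B/\epsilon))$ and $\eta^{-2}=O(\alpha^{-4})$. Up to logarithmic factors, the other parameters are as follows.

| Setting | $T$ | $K$ | $N$ |
|---|---|---|---|
| (K) | $d\alpha^{-1}$ | $d\alpha^{-2}$ | $d^3\alpha^{-7}$ |
| (U) | $(2d)^{\Delta+1}\alpha^{-1}$ | $(d+\log F)\alpha^{-2}$ | $d(1+\log F)(2dA)^{\Delta+1}\alpha^{-6}$ |

Multiplying these and substituting $\alpha^{-1}=40LB/\epsilon$ gives the stated bounds. ∎

### A.7 Proof of Corollary 2

Modify the MDP so that each boundary agent $k$ earns nothing and always moves to $s_k^\circ$. The modified MDP is a product of local MDPs on the blocks, with rewards $r_I$. Let $V_{I,h}^\circ$ be their optimal values. By Lemma 1(a), applied to the induced graph, these are $L$-regular on $I$. The optimal value of the product is $V_h^\circ=\sum_I\frac{|I|}nV_{I,h}^\circ$.

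The modification changes the reward by at most $\beta$. By (F1), it changes the backup of $V_{h+1}^*$ by at most $\beta L$. Backward induction gives
$$V_0^*\le V_0^\circ+\beta(1+L)B\le V_0^\circ+2\beta LB .$$

Fix a block $I$, and let $\beta_I$ be its fraction of boundary agents. These agents are covered by no group. By the second assertion of Theorem 1, inequality (8) therefore holds for both the modified and the true law of $s_I'$.

The optimism step of Appendix A.4, with the modified law, gives $\mu_0V_0^{\phi^t}\ge\mu_0V_{I,0}^\circ$. The overestimation step, with the true law, compares $\mu_0V_0^{\phi^t}$ to the true $H$-step return of $r_I$ under $\pi^t$.

The proof of Lemma 6 treats one agent at a time, and it allows any rule for selecting the joint policies and the features. It thus applies to every non-boundary agent, so the average uncovered fraction is at most $3\alpha+\beta_I$. The expected return of $r_I$ therefore falls short of $\mu_0V_{I,0}^\circ$ by at most
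$$\alpha B+LB(29\alpha+8\beta_I).$$

Average over the blocks with weights $|I|/n$. The omitted rewards are nonnegative. Adding $2\beta LB$ and the truncation error $\epsilon/4$ gives $\epsilon+10\beta LB$. ∎

### A.8 Proof of Proposition 1

(a) Each agent has states $\{0,1\}$, starts at $0$, and has two actions, one of which is secretly bad. Its next state is $1$ with probability $1/L$ after the bad action, and is $0$ otherwise. The indicator vector of the action is a known feature with $d=2$.

Divide the agents into teams of size $L$. Let $r$ be the fraction of teams whose states are all zero. For $h<H$, $V_h^*$ equals $r$ plus a constant, so it is $L$-regular. Also $J^*=B$.

Choose the bad actions independently and uniformly. Swapping the bad action of one agent changes the law of each transition by at most $1/L$ in total variation. It therefore changes the law of the learner's output by at most $1/4$. Hence the output policy's first action is bad at each agent with probability at least $3/8$.

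A team that plays $m$ bad actions loses its next reward with probability
$$1-(1-1/L)^m\ge(1-e^{-1})\,m/L .$$
The expected gap is thus at least $\frac38(1-e^{-1})\gamma\ge\gamma/5$.

(b) Take a star with $\Delta$ leaves, and give every agent $A$ actions. Each leaf's state is a $b$-bit register, initially zero, which shifts in the parity of that leaf's action. The center starts at $0$. It moves permanently to $1$ once the tuple of leaf states and joint action equals a secret value. There are $F=d^\Delta A^{\Delta+1}$ possible secrets. Every agent's reward is the state of the center.

The kernels are deterministic and have at most $d$ next states each. Indicator vectors of the next state therefore give Property 1, with one candidate for the center per secret.

Here $B=b+2\ge3$. Loading the registers takes $b$ steps, so $J^*\ge\gamma^{b+1}B\ge B/e$.

Choose the secret uniformly, and suppose the learner uses at most $m$ transitions. Until the secret is tried, both the learner and its output policy behave as they would in the instance with no secret. Together they try at most $m+h$ values before step $h$ of the output policy. Hence
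$$\mathbb EJ(\hat\pi)\le\sum_h\gamma^h\,\frac{m+h}F\le\frac{B(m+B)}F .$$
An expected gap of at most $1/2$ forces $B(m+B)/F\ge B/e-1/2\ge B/5$. This gives $m\ge F/5-b-2$. ∎
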